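# Topological limits of CAKKT-regularity in nonlinear conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** CAKKT-regularity is the weakest of four constraint qualifications introduced by Andreani, Gómez, Haeser, Mito, and Ramos for the convergence analysis of conic algorithms. We show that it restricts the topology of the feasible set, whatever finite-dimensional closed convex cone and $C^1$ mapping describe that set in the given variables. If it holds at every point of a connected feasible set, then this set is the closure of a connected $C^1$ manifold with the same weak homotopy type, and the manifold is mapped into the relative interior of a single face. We also construct feasible sets for which, under every such description, the Augmented Lagrangian method with zero multiplier estimates has an admissible run that converges to the global maximizer. Finally, in $\mathbb R^{13}$ it is undecidable whether a polynomial system has a CAKKT-regular reformulation in the same variables. When a semialgebraic reformulation exists, no computable function of the original degree bounds its size.

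**Key words:** Nonlinear conic optimization, Constraint qualifications, Sequential optimality conditions, Undecidability.

## 1 Introduction

This paper concerns the *nonlinear conic programming* problem

$$
\underset{x\in\mathbb R^n}{\text{Minimize}}\ \ f(x),\qquad\text{subject to}\ \ G(x)\in\mathcal K. \tag{NCP}
$$

Here $\mathcal K$ is a nonempty closed convex cone in a finite-dimensional inner product space $\mathbb E$, and $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb E$ are of class $C^1$. We call $(G,\mathcal K)$ a *description* of the feasible set $\Omega:=G^{-1}(\mathcal K)$. Two descriptions of a set may use different spaces, inner products, cones, and mappings, but they use the same variables.

Andreani, Gómez, Haeser, Mito, and Ramos [1] studied four sequential optimality conditions for (NCP), called AKKT, TAKKT, AGP, and CAKKT. The last one, the *Complementary Approximate Karush-Kuhn-Tucker* condition, extends [8] and is the strongest. Under a Łojasiewicz-type inequality, it holds at the feasible limit points of their Augmented Lagrangian method. Following [7], they attached to each condition the weakest constraint qualification (CQ) under which it implies the KKT conditions. These four *strict CQs* lie between Robinson's and Abadie's CQs. Related work gives sufficient conditions of constant rank type [3], a CAKKT condition based on the Jordan product [5], and an optimality condition defined by the Augmented Lagrangian method itself [4].

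A CQ is a property of the description, so one may hope to repair its failure by rewriting the constraints. Since $\mathcal K$ is arbitrary, there is much freedom to do so. We prove three limits on what this can achieve.

1. **Structure (Theorem 3.1).** Suppose that CAKKT-regularity holds at every point of a connected feasible set $\Omega$. Then, for some face $F$ of $\mathcal K$, the set $G^{-1}(\operatorname{ri}F)$ is a connected $C^1$ manifold that is open and dense in $\Omega$. Its inclusion in $\Omega$ is a weak homotopy equivalence.

2. **An obstruction at one point (Theorems 4.1 and 4.2).** Consider minimizing $-t$ over the horn $\{(t,t^2y):t\ge0,\ y\in Y\}$, where $Y$ is a nonempty compact neighborhood retract. If $Y$ is not contractible, the global maximizer is a CAKKT point under every description. It is also the limit of an admissible run of the method of [1] with zero multiplier estimates. If instead $Y$ is a smooth ball defined by a suitable polynomial, some description satisfies all four strict CQs.

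3. **A noncomputable lower bound (Theorem 5.1).** For horns in $\mathbb R^{13}$, the existence of a CAKKT-regular description is undecidable, and the size of the smallest semialgebraic one has no computable bound. These horns are given by polynomial inequalities that satisfy Abadie's CQ everywhere, and the linear independence CQ (LICQ) at all but one point.

The closest earlier results we know are the following. In nonlinear programming, the Mangasarian-Fromovitz CQ makes the feasible set a topological manifold with boundary [11], and the constant rank of the subspace component condition forces certain inequalities to hold locally as equalities [6]. Both hypotheses are stronger than CAKKT-regularity. The second result was extended in [2] to a local facial reduction for reducible cones, again under a constant rank hypothesis. Theorem 3.1 needs neither constant rank nor reducibility, and its face is the same throughout $\Omega$.

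Our topological tools are classical. Lemma 3.4 is an extension argument in the style of Eilenberg and Wilder [10]; see also [18]. The idea of deriving noncomputable bounds in real algebraic geometry from Novikov's theorem is due to Nabutovsky [14].

Section 2 fixes the notation and constructs approximately feasible flows. Section 3 proves the structure theorem, Section 4 treats horns, and Section 5 proves the lower bound. Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Notation and strict constraint qualifications

We write $B[x,r]$ for a closed ball, $D^j$ for the closed unit ball of $\mathbb R^j$, and $S^{j-1}$ for its boundary, with $S^{-1}=\emptyset$. The polar of $\mathcal K$ is $\mathcal K^\circ$, and $\Pi$ denotes orthogonal projection. Given a description, put

$$
P(x):=\Pi_{\mathcal K}(G(x)),\qquad R(x):=\Pi_{\mathcal K^\circ}(G(x)),\qquad \Psi(x):=\tfrac12\|R(x)\|^2 .
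$$

Moreau's decomposition gives $G=P+R$ and $\langle P,R\rangle=0$. The function $\Psi$ is $C^1$, has gradient $DG(x)^*R(x)$, and vanishes exactly on $\Omega$.

A feasible point $\bar x$ satisfies *CAKKT* if there are $x^k\to\bar x$ and $\Lambda^k\in\mathcal K^\circ$ such that

$$
\nabla f(x^k)+DG(x^k)^*\Lambda^k\to0,\qquad \langle\Lambda^k,P(x^k)\rangle\to0,\qquad\langle\Lambda^k,R(x^k)\rangle\to0 .
$$

Define

$$
\mathbb K(x,r):=\{DG(x)^*\Lambda:\ \Lambda\in\mathcal K^\circ,\ |\langle\Lambda,P(x)\rangle|\le r,\ |\langle\Lambda,R(x)\rangle|\le r\}.
$$

The KKT conditions at $\bar x$ read $-\nabla f(\bar x)\in\mathbb K(\bar x,0)$.

**Definition 2.1** ([1, Definition 7.1]). *CAKKT-regularity* holds at $\bar x\in\Omega$ if every limit of vectors $w^k\in\mathbb K(x^k,r_k)$, with $x^k\to\bar x$ and $r_k\to0$, belongs to $\mathbb K(\bar x,0)$.

The other three strict CQs have the same form. Each requires certain limits of $DG(x^k)^*\Lambda^k$, with $x^k\to\bar x$ and $\Lambda^k\in\mathcal K^\circ$, to lie in $\mathbb K(\bar x,0)$. They differ only in how complementarity is measured.

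For $x\in\Omega$, let $T_\Omega(x)$ be the Bouligand tangent cone, and let

$$
L(x):=\{d:DG(x)d\in T_{\mathcal K}(G(x))\}=\mathbb K(x,0)^\circ .
$$

The inclusion $T_\Omega(x)\subseteq L(x)$ always holds. We use two facts from [1, Section 7].

- Robinson's CQ, and hence LICQ, implies each strict CQ. Each strict CQ implies CAKKT-regularity.
- CAKKT-regularity at $x$ implies Abadie's CQ [1, Theorem 7.5]. In particular,

$$
T_\Omega(x)=L(x). \tag{1}
$$

### 2.2 Approximately feasible flows

**Lemma 2.1.** *Let $U\subset\mathbb R^n$ be compact, let $V\subset\mathbb R^n$ be nonempty, compact, and convex, and let $c\ge0$. Suppose that $\min_{v\in V}\langle\nabla\Psi(x),v\rangle\le c\Psi(x)$ for all $x\in U$. Then, for each $\eta>0$, there is a continuous map $\Phi_\eta:[0,\infty)\times\mathbb R^n\to\mathbb R^n$ with $\Phi_\eta(0,x)=x$ and*

$$
\Phi_\eta(t,x)-\Phi_\eta(s,x)\in(t-s)V\qquad(0\le s\le t). \tag{2}
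$$

*Moreover, whenever $\Phi_\eta([0,t],x)\subseteq U$,*

$$
\Psi(\Phi_\eta(t,x))\le e^{ct}\,(\Psi(x)+\eta t). \tag{3}
$$

*Proof.* Each point of $U$ has a neighborhood on which one fixed $v\in V$ satisfies $\langle\nabla\Psi,v\rangle<c\Psi+\eta$. On $\mathbb R^n\setminus U$, choose any $v\in V$. A partition of unity gives a smooth field $v_\eta:\mathbb R^n\to V$ with $\langle\nabla\Psi,v_\eta\rangle\le c\Psi+\eta$ on $U$. This field is bounded, so its flow $\Phi_\eta$ exists for all times. Convexity of $V$ gives (2), and Gronwall's inequality gives (3). $\square$

## 3 The structure of CAKKT-regular feasible sets

In this section, $O$ is a nonempty relatively open subset of $\Omega$, and **CAKKT-regularity is assumed at every point of $O$**. The set

$$
M:=\{x\in O:\ L(x)\text{ is a linear subspace}\}
$$

turns out to behave like the relative interior of a convex set.

**Theorem 3.1.** *Under this assumption:*

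*(a) $M$ is open and dense in $O$, and each of its components is a $C^1$ submanifold of $\mathbb R^n$;*

*(b) the inclusion $M\to O$ is a weak homotopy equivalence;*

*(c) if $O$ is connected, then so is $M$, and there is a face $F$ of $\mathcal K$ such that $G(O)\subseteq F$ and $M=O\cap G^{-1}(\operatorname{ri}F)$.*

The proof needs three lemmas. The first turns CAKKT-regularity into a statement about directions, in the spirit of the polar reformulations in [7].

**Lemma 3.2.** *Let $\bar x\in O$ and $\varepsilon>0$. There are $c>0$ and a closed ball $U$ centered at $\bar x$, with $U\cap\Omega\subseteq O$, such that the following holds. For each $x\in U$ and each $d\in L(\bar x)$ with $\|d\|\le1$, there are $v\in B[d,\varepsilon]$ and $\alpha,\beta\in[-c,c]$ with*

$$
DG(x)v+\alpha P(x)+\beta R(x)\in\mathcal K. \tag{4}
$$

*Such a $v$ satisfies $\langle\nabla\Psi(x),v\rangle\le2c\Psi(x)$, and it belongs to $L(x)$ when $x$ is feasible.*

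*Proof.* Suppose that the first assertion fails. Then there are $x^k\to\bar x$ and $d^k\in L(\bar x)$, with $\|d^k\|\le1$, such that the compact convex set

$$
\{DG(x^k)v+\alpha P(x^k)+\beta R(x^k):\ v\in B[d^k,\varepsilon],\ |\alpha|,|\beta|\le k\}
$$

misses $\mathcal K$. By strict separation, some $\Lambda^k\in\mathcal K^\circ$ has a positive inner product with all its elements. With $w^k:=DG(x^k)^*\Lambda^k$, this means that

$$
\langle w^k,d^k\rangle>\varepsilon\|w^k\|+k|\langle\Lambda^k,P(x^k)\rangle|+k|\langle\Lambda^k,R(x^k)\rangle| .
$$

Thus $w^k\ne0$, and we rescale $\Lambda^k$ so that $\|w^k\|=1$. Then $w^k\in\mathbb K(x^k,1/k)$. Along a subsequence, $w^k\to w\in\mathbb K(\bar x,0)$ and $d^k\to d\in L(\bar x)$, with $\langle w,d\rangle\ge\varepsilon$. This contradicts $L(\bar x)=\mathbb K(\bar x,0)^\circ$.

The inner product of (4) with $R(x)\in\mathcal K^\circ$ gives $\langle\nabla\Psi(x),v\rangle+2\beta\Psi(x)\le0$. If $x$ is feasible, (4) gives $DG(x)v\in\mathcal K+\mathbb RG(x)\subseteq T_{\mathcal K}(G(x))$. $\square$

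**Lemma 3.3.** *Let $\bar x\in M$, and let $F$ be the face of $\mathcal K$ with $G(\bar x)\in\operatorname{ri}F$. Near $\bar x$, the set $\Omega$ is a $C^1$ submanifold, is contained in $M$, and is mapped by $G$ into $\operatorname{ri}F$.*

*Proof.* Take $c$ and $U=B[\bar x,r]$ from Lemma 3.2 with $\varepsilon=1/4$. The cone $T_\Omega(\bar x)$ lies in the subspace $L(\bar x)$. Hence we may shrink $r$ so that $(\bar x-x)/\|\bar x-x\|$ is within $1/4$ of $L(\bar x)$ for all $x\in U\cap\Omega\setminus\{\bar x\}$. For such an $x$, apply Lemma 3.2 to the projection of this unit vector onto $L(\bar x)$. Using (1), we obtain $v\in T_\Omega(x)$ and $|\alpha|\le c$ with

$$
\langle v,x-\bar x\rangle\le-\tfrac12\|x-\bar x\|,\qquad DG(x)v+\alpha G(x)\in\mathcal K. \tag{5}
$$

Fix $\Lambda\in\mathcal K^\circ$, and let $\theta(x):=-\langle\Lambda,G(x)\rangle\, e^{-3c\|x-\bar x\|}$. This function is nonnegative on $\Omega$. We claim that $\theta\le\theta(\bar x)$ on $U\cap\Omega$.

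Otherwise, the set $\{x\in U\cap\Omega:\theta(x)\ge a\}$ is nonempty for some $a>\theta(\bar x)$. Let $x$ be a point of this set nearest to $\bar x$. Then $x\ne\bar x$, and (5) gives

$$
\langle\nabla\theta(x),v\rangle\ge(-c+\tfrac32c)\,\theta(x)>0 .
$$

Since $v\in T_\Omega(x)$, there are feasible points closer to $\bar x$ with larger $\theta$. This contradiction proves the claim.

As $\Lambda\in\mathcal K^\circ$ was arbitrary, $e^{3cr}G(\bar x)-G(x)\in\mathcal K$ for all $x\in U\cap\Omega$. The sum of this vector and $G(x)\in\mathcal K$ lies in the face $F$, so $G(x)\in F$. By continuity, $G(x)\in\operatorname{ri}F$ for feasible $x$ near $\bar x$.

It follows that $\Omega$ coincides near $\bar x$ with the zero set of $h:=\Pi_{F^\perp}\circ G$. At feasible points near $\bar x$,

$$
T_\Omega(x)\subseteq\ker Dh(x)\subseteq L(x)=T_\Omega(x), \tag{6}
$$

so these points belong to $M$.

Let $h_1$ be $h$ followed by the projection onto the range of $Dh(\bar x)$. Near $\bar x$, the set $Z:=h_1^{-1}(0)$ is a $C^1$ manifold of dimension $s:=\dim L(\bar x)$ that contains $\Omega$. For feasible $x$ near $\bar x$, every unit vector of $L(\bar x)$ is within $1/4$ of $L(x)$, so $\dim L(x)\ge s$.

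In a chart of $Z$, therefore, $\Omega$ becomes a relatively closed subset of an open ball of $\mathbb R^s$. It contains the center and has tangent cone $\mathbb R^s$ at each of its points. If a point close to the center were missing from it, the tangent cone at a nearest point would lie in a half-space. Hence $\Omega=Z$ near $\bar x$. $\square$

Call $x\in O$ *good* if, for all $j\ge0$ and $a>0$, there is $b>0$ such that every continuous map $S^{j-1}\to M\cap B[x,b]$ extends to a continuous map $D^j\to M\cap B[x,a]$. For $j=0$, this says that $x$ is in the closure of $M$. By Lemma 3.3, all points of $M$ are good.

**Lemma 3.4.** *Let $Q$ be a compact set of good points, let $j\ge0$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. Let $X$ be a compact polyhedron of dimension at most $j$, with a subpolyhedron $X_0$, and let $\varphi:X\to Q+B[0,\delta]$ be continuous with $\varphi(X_0)\subseteq M$. Then some continuous $\varphi':X\to M$ agrees with $\varphi$ on $X_0$ and satisfies $\|\varphi'-\varphi\|_\infty\le\varepsilon$.*

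*Proof.* By a finite covering argument, the number $b$ in the definition of a good point can be chosen uniformly for $x\in Q$. We may thus choose $0<a_0\le\dots\le a_j=\varepsilon/2$ so that, for $x\in Q$ and $1\le i\le j$, every map $S^{i-1}\to M\cap B[x,3a_{i-1}]$ extends to a map $D^i\to M\cap B[x,a_i]$.

Put $\delta:=a_0/2$. Triangulate $(X,X_0)$ so finely that each simplex $\Delta$ satisfies $\varphi(\Delta)\subseteq B[x_\Delta,a_0]$ for some $x_\Delta\in Q$. If $\Delta'$ is a face of $\Delta$, then $\|x_\Delta-x_{\Delta'}\|\le2a_0$.

We define $\varphi'$ by induction on the skeleta, so that $\varphi'(\Delta)\subseteq M\cap B[x_\Delta,a_{\dim\Delta}]$. On $X_0$, set $\varphi'=\varphi$. At the other vertices, use the fact that $Q$ lies in the closure of $M$. The boundary of any other $i$-simplex $\Delta$ has been mapped into $M\cap B[x_\Delta,3a_{i-1}]$, so the required extension exists. Finally, $\|\varphi'-\varphi\|_\infty\le a_j+a_0\le\varepsilon$. $\square$

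*Proof of Theorem 3.1.* The main task is to show that every point of $O$ is good. Suppose not. Among the points that are not good, choose $\bar x$ with $\dim L(\bar x)$ as large as possible. Then $\bar x\notin M$, so there is a unit vector $d\in\operatorname{ri}L(\bar x)$. Put $W:=\operatorname{span}L(\bar x)$.

*Step 1: feasible curves with velocity near $d$ reach only good points.* The convex cone generated by $L(\bar x)$ and $-d$ is $W$. Choose finitely many unit vectors in $L(\bar x)\cup\{-d\}$ that positively span $W$. Fix $\varepsilon\in(0,1]$ so small that they still do so after each is moved by at most $\varepsilon$ within $W$. Take $c$ and $U=B[\bar x,r]$ from Lemma 3.2, and let $V:=B[d,\varepsilon]$.

Call $\gamma:[0,\tau]\to\Omega\cap U$ a *$V$-curve* if $\gamma(t)-\gamma(s)\in(t-s)V$ whenever $s\le t$. Let $y=\gamma(t)$ with $t>0$. Any cluster point of $(\gamma(s)-y)/(t-s)$ as $s\uparrow t$ lies in $T_\Omega(y)\cap(-V)$. Thus $-d$ is within $\varepsilon$ of $L(y)$. By Lemma 3.2, so is every unit vector of $L(\bar x)$. It follows that

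$$
\Pi_W(L(y))=W .
$$

If $\dim L(y)>\dim W$, then $y$ is good by the choice of $\bar x$. Otherwise, $\Pi_W$ is injective on $\operatorname{span}L(y)$, so $L(y)=\operatorname{span}L(y)$ and $y\in M$. In both cases, $y$ is good.

*Step 2: approximate flows stay near $V$-curves.* Fix $a\in(0,r]$ and put $\tau:=a/4$. By Lemma 3.2, we may apply Lemma 2.1 with the constant $2c$, obtaining maps $\Phi_\eta$. Orbits that start in $B[\bar x,\tau]$ remain in $B[\bar x,3\tau]$ up to time $\tau$. By (2), (3), and the Arzelà-Ascoli theorem:

$(*)$ If $x^k\in B[\bar x,\tau]$, $x^k\to x\in\Omega$, and $\eta_k\to0$, then a subsequence of $\Phi_{\eta_k}(\cdot,x^k)$ converges uniformly on $[0,\tau]$ to a $V$-curve starting at $x$.

Let $Q_0$ be the set of endpoints $\gamma(\tau)$ of $V$-curves starting at $\bar x$. It is a nonempty compact subset of $B[\bar x,2\tau]$, and its points are good. In particular, $M$ meets $B[\bar x,a]$, which is the condition required of $\bar x$ for $j=0$.

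*Step 3: filling spheres.* Let $j\ge1$, and let $\delta_0\le\tau$ be given by Lemma 3.4 for $(Q_0,j,\tau)$. By $(*)$, there is $b\in(0,\tau]$ such that

$$
\Phi_\eta(\tau,B[\bar x,b])\subseteq Q_0+B[0,\delta_0/2]\qquad\text{for all }\eta\in(0,b]. \tag{7}
$$

Let $\sigma:S^{j-1}\to M\cap B[\bar x,b]$ be continuous. The union $Q_1$ of all $V$-curves starting on its image is compact and consists of good points. Let $\delta_1$ be given by Lemma 3.4 for $(Q_1,j,\delta_0/2)$. By $(*)$, we can fix $\eta\le b$ such that the cylinder

$$
\varphi(t,z):=\Phi_\eta(t,\sigma(z)),\qquad (t,z)\in[0,\tau]\times S^{j-1},
$$

lies in $Q_1+B[0,\delta_1]$. Apply Lemma 3.4, keeping the end $t=0$ fixed. We obtain a homotopy in $M\cap B[\bar x,4\tau]$ from $\sigma$ to a map $\sigma'$ with $\|\sigma'-\varphi(\tau,\cdot)\|_\infty\le\delta_0/2$.

The map $\sigma$ extends to a disc in the ball $B[\bar x,b]$. By (7), $\varphi(\tau,\cdot)$ extends to a disc in $Q_0+B[0,\delta_0/2]$. Attaching a straight-line homotopy, we extend $\sigma'$ to a disc in $Q_0+B[0,\delta_0]$. Lemma 3.4 replaces this by a disc in $M\cap B[\bar x,4\tau]$ with the same boundary.

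Hence $\sigma$ extends to a disc in $M\cap B[\bar x,a]$. So $\bar x$ is good, a contradiction.

*Step 4: conclusion.* All points of $O$ are good, so $M$ is dense in $O$. Together with Lemma 3.3, this gives (a).

For (b), let $j\ge0$ and let $\varphi:(D^j,S^{j-1})\to(O,M)$ be continuous. Take $\delta_k\downarrow0$ from Lemma 3.4 for $(\varphi(D^j),j+1,1/k)$. That lemma also provides maps $\varphi_k:D^j\to M$ that agree with $\varphi$ on $S^{j-1}$ and satisfy $\|\varphi_k-\varphi\|_\infty\le\delta_k$. Apply it once more to the straight-line homotopy from $\varphi_k$ to $\varphi_{k+1}$, keeping the boundary of $[0,1]\times D^j$ fixed. The result lies in $M$ and stays within $\delta_k+1/k$ of $\varphi$. Concatenating these homotopies joins $\varphi_1$ to $\varphi$ in $O$, relative to $S^{j-1}$. This proves (b).

For (c), the cases $j=0,1$ of goodness show that each point of $O$ has a neighborhood meeting exactly one component of $M$. This defines a locally constant map from $O$ onto the set of components, so $M$ is connected. By Lemma 3.3, $G(M)\subseteq\operatorname{ri}F$ for a single face $F$, and density gives $G(O)\subseteq F$. If $x\in O$ and $G(x)\in\operatorname{ri}F$, then (6) holds at $x$, so $x\in M$. $\square$

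**Example 3.1** (A set with no CAKKT-regular description). Write $t_+:=\max\{t,0\}$, and let $\Omega=\{x\in\mathbb R^2:0\le x_2\le(x_1)_+^3\}$. Moving vertically shows that these two inequalities satisfy a global Lipschitz error bound, so Abadie's CQ holds everywhere. The intersection of $\Omega$ with any open disc centered at the origin is connected, and it has relatively open pieces of dimensions one and two. By Theorem 3.1, no description is CAKKT-regular at all points of that intersection.

**Example 3.2** (A rotating face). For $u\in\mathbb R^m$ and a symmetric matrix $X$, consider

$$
\begin{bmatrix}1&u^T\\u&X\end{bmatrix}\succeq0,\qquad\|u\|^2-\operatorname{tr}X\ge0 .
$$

The feasible set is $\{X=uu^T\}$. Distinct feasible points are sent to distinct extreme rays of $\mathbb S^{m+1}_+\times\mathbb R_+$. By Theorem 3.1(c), CAKKT-regularity fails on a dense set of feasible points. Here the failure can be repaired by writing $X-uu^T=0$.

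## 4 Horns and the Augmented Lagrangian method

We now turn to an obstruction located at a single point. For a nonempty compact set $Y\subset\mathbb R^m$, define the *horn*

$$
\mathcal H(Y):=\{(t,t^2y):\ t\ge0,\ y\in Y\}\subset\mathbb R\times\mathbb R^m .
$$

Write $x=(t,u)$ and $e_0=(1,0)$, and take $f(t,u):=-t$. The origin is the unique global maximizer of $f$ on $\mathcal H(Y)$. It is not a KKT point under any description, because $e_0$ is a tangent direction of descent.

**Definition 4.1.** A description of $\mathcal H(Y)$ is *deceptive* if there are $x^k\to0$ and $\rho_k\to\infty$ with

$$
\rho_k\nabla\Psi(x^k)\to e_0,\qquad\rho_k\Psi(x^k)\to0. \tag{8}
$$

Under (8), put $\Lambda^k:=\rho_kR(x^k)$. Then $\nabla f(x^k)+DG(x^k)^*\Lambda^k\to0$, while $\langle\Lambda^k,P(x^k)\rangle=0$ and $\langle\Lambda^k,R(x^k)\rangle=2\rho_k\Psi(x^k)\to0$. So the origin is a CAKKT point, and all four strict CQs fail there.

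If $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra, then also $\Lambda^k\circ G(x^k)=\rho_kR(x^k)\circ R(x^k)\to0$. Thus the Jordan complementarity measure used in [5] accepts the origin as well.

*Remark 1.* A deceptive description admits a run of [1, Algorithm 1] that converges to the origin. With zero multiplier estimates, that algorithm accepts any point at which $\|\nabla f+\rho\nabla\Psi\|$ meets the current tolerance. It keeps $\rho$ if $\|R\|$ has decreased by a prescribed factor. Otherwise, it may choose any sufficiently larger value.

For large $k$, the points in (8) are infeasible. Start with one of the pairs $(x^k,\rho_k)$. Whenever $\rho$ is kept, repeat the current point, which forces an increase at the next iteration. At each increase, move far enough along (8) to meet the next two tolerances. This works for any positive tolerances tending to zero, with a suitable initial penalty parameter.

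**Theorem 4.1.** *Let $Y\subset\mathbb R^m$ be nonempty, compact, and a retract of an open neighborhood. If $Y$ is not contractible, then every description of $\mathcal H(Y)$ is deceptive.*

*Proof.* Suppose that, for some $c>0$ and some closed ball $U$ centered at the origin,

$$
\partial_t\Psi\le c\,(\|\nabla_u\Psi\|+\Psi)\quad\text{on }U. \tag{9}
$$

We show that $Y$ is then contractible. Lemma 2.1 applies with $V=\{1\}\times B[0,c]$, and the coordinate $t$ increases at unit speed along its orbits.

Let $\pi:W\to Y$ be a retraction of an open neighborhood $W$ of $Y$. Let $D$ be a closed ball containing $Y$, and put $D_s:=\{s\}\times s^2D$. By (2), we can choose $\tau>0$, independent of $\eta$, such that every orbit starting in $D_s$, with $0<s<\tau$, remains in $U$ until $t=\tau$. For $0<s\le\tau$, define

$$
\mu(s):=\inf\{\Psi(t,u):\ (t,u)\in U,\ s\le t\le\tau,\ u/t^2\notin W\}.
$$

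The infimum is over a compact set of infeasible points, so $0<\mu(s)\le\mu(\tau)\le+\infty$. Since $D_s$ shrinks to the origin as $s\to0$, we can choose first $s\in(0,\tau)$, and then $\eta>0$, such that

$$
e^{c\tau}\max_{D_s}\Psi<\tfrac12\mu(\tau),\qquad e^{c\tau}\eta\tau<\tfrac12\mu(s). \tag{10}
$$

For $t\in[s,\tau]$ and $y\in D$, define $h_t(y)$ by

$$
\Phi_\eta\big(t-s,(s,s^2y)\big)=(t,t^2h_t(y)).
$$

Then $h_s$ is the identity. If $y\in Y$, the orbit starts at a feasible point, so (3) and (10) give $h_t(Y)\subseteq W$ for all $t\in[s,\tau]$. The same inequalities give $h_\tau(D)\subseteq W$. Thus $\pi\circ h_t|_Y$ is a homotopy from the identity of $Y$ to a map that factors through the ball $D$. Hence $Y$ is contractible.

So (9) fails for every $c$ and $U$. There are therefore $x^k\to0$ with

$$
\partial_t\Psi(x^k)>k\,(\|\nabla_u\Psi(x^k)\|+\Psi(x^k)).
$$

Put $\rho_k:=1/\partial_t\Psi(x^k)$. Then (8) holds, and $\rho_k\to\infty$ because $\nabla\Psi(0)=0$. $\square$

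For instance, every description of the planar set $\{t\ge0,\ u^2=t^4\}$ is deceptive, because its cross-section has two points.

For the converse, call a polynomial $q$ on $\mathbb R^m$ *admissible* if:

- it has positive degree, and its homogeneous part of top degree is positive away from the origin;
- $Y_q:=\{q\le0\}$ is nonempty, and $\nabla q\ne0$ on $\{q=0\}$.

Then $\deg q$ is even, and $Y_q$ is a compact smooth manifold with boundary, hence a neighborhood retract. Let $\hat q(s,u):=s^{\deg q}q(u/s)$ be the homogenization of $q$. If $Y_q\subset(-a,a)^m$, then $\mathcal H(Y_q)$ is described by the polynomial system

$$
\hat q(t^2,u)\le0,\qquad-t\le0,\qquad\pm u_i-at^2\le0\quad(i=1,\dots,m). \tag{11}
$$

At feasible points with $t>0$, only the first constraint can be active, and LICQ holds. At the origin, the tangent and linearized cones both equal $\mathbb R_+e_0$, and $\mathbb K(0,0)$ is polyhedral. So (11) satisfies Abadie's CQ everywhere.

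**Theorem 4.2.** *Let $q$ be admissible, with $Y_q$ diffeomorphic to $D^m$. There are an admissible polynomial $p$ and a number $a>0$ such that the $C^1$ system*

$$
\hat p(t_+^2,u)\le0,\qquad-t\le0,\qquad\pm u_i-at_+^2\le0\quad(i=1,\dots,m) \tag{12}
$$

*describes $\mathcal H(Y_q)$ and satisfies all four strict CQs at every feasible point.*

*Proof.* We first construct an admissible $p$ such that

$$
Y_p=Y_q\qquad\text{and}\qquad\nabla p\ne0\ \text{ on }\{p\ge0\}. \tag{13}
$$

By the disc theorem [15], a smoothly embedded closed $m$-ball in $\mathbb R^m$ is carried onto $D^m$ by a diffeomorphism that is the identity outside a compact set. Let $\Theta$ be such a diffeomorphism for $Y_q$, and put $\phi:=\|\Theta\|^2-1$. The only critical point of $\phi$ lies in the interior of $Y_q$. The functions $\phi$ and $q$ have the same sign, and both have nonzero gradient on $\partial Y_q$. So $\phi=qh_0$ for a smooth positive function $h_0$.

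Choose $b$ such that the interior of $B[0,b]$ contains $Y_q$ and the support of $\Theta$. Approximating $h_0$ in the $C^1$ norm on $B[0,3b]$, we find a polynomial $h$ such that:

- $h>0$ on $B[0,3b]$;
- $\nabla(qh)\ne0$ on $B[0,b]\cap\{q\ge0\}$;
- $\langle y,\nabla(qh)(y)\rangle>0$ for $b\le\|y\|\le3b$.

Let $\omega_j(y):=(\|y\|/2b)^{2j}$ and $p:=q\,(h+\omega_j)$. As $j\to\infty$, $\omega_j$ tends to zero in the $C^1$ norm on $B[0,b]$. For $\|y\|\ge b$, the polynomial $q$ is bounded below by a positive multiple of $\|y\|^{\deg q}$. Hence, for large $j$,

$$
\langle y,\nabla(q\omega_j)\rangle=(\langle y,\nabla q\rangle+2jq)\,\omega_j\ge\omega_j\qquad(\|y\|\ge b).
$$

For large $j$, the function $\omega_j$ also exceeds both $|h|$ and $|\langle y,\nabla(qh)\rangle|$ on $\{\|y\|\ge3b\}$. It follows that $h+\omega_j>0$ everywhere, that $\langle y,\nabla p\rangle>0$ for $\|y\|\ge b$, and that $\nabla p\neq0$ on $B[0,b]\cap\{q\ge0\}$. If in addition $2j>\deg h$, then $p$ is admissible and satisfies (13).

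Put $N:=\deg p$ and $\xi(y):=Np(y)-\langle y,\nabla p(y)\rangle$. By Euler's identity, $\deg\xi\le N-1$, and $\|\nabla p(y)\|$ is at least a positive multiple of $\|y\|^{N-1}$ for large $y$. By (13), $\nabla p$ does not vanish on the closed set $\{\xi\ge0\}$. Thus there is $\kappa>0$ with

$$
2\xi\le\kappa\|\nabla p\|\quad\text{on }\mathbb R^m .
$$

Choose $a\ge\kappa$ with $Y_q\subset(-a,a)^m$. Then (12) describes $\mathcal H(Y_q)$ and satisfies LICQ at every feasible point other than the origin.

It remains to treat the origin. For $t\le0$, let $v(t,u):=e_0$. For $t>0$, put $y=u/t^2$ and

$$
v(t,u):=\left(1,\ -\kappa t\,\frac{\nabla p(y)}{\|\nabla p(y)\|}\right),
$$

where the quotient is read as zero if $\nabla p(y)=0$. Note that $v(x)\to e_0$ as $x\to0$.

For $t>0$, the first constraint function is $t^{2N}p(u/t^2)$. Its derivative along $v$ is

$$
t^{2N-1}\big(2\xi(y)-\kappa\|\nabla p(y)\|\big)\le0 .
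$$

The derivative of $-t$ is $-1$, and those of the remaining constraints are at most $t(\kappa-2a)\le0$. For $t\le0$, all these derivatives are $0$ or $-1$.

Hence $\langle DG(x)^*\Lambda,v(x)\rangle\le0$ for every $x$ and every $\Lambda\ge0$. Any limit $w$ of vectors $DG(x^k)^*\Lambda^k$, with $x^k\to0$ and $\Lambda^k\ge0$, therefore satisfies $\langle w,e_0\rangle\le0$. This half-space is generated by the active gradients at the origin, so $w\in\mathbb K(0,0)$. All four strict CQs follow. $\square$

Adding one coordinate to the cross-section closes the gap between the two theorems. For an admissible $q$ on $\mathbb R^m$, define

$$
q^\sharp(y,z):=q(y)+z^2+z^{\deg q},\qquad(y,z)\in\mathbb R^m\times\mathbb R .
$$

This polynomial is again admissible.

**Corollary 4.3.** *Let $q$ be admissible on $\mathbb R^m$, with $m\ge5$. The following are equivalent:*

*(a) $Y_q$ is contractible;*

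*(b) $\mathcal H(Y_{q^\sharp})$ has a description of the form (12) that satisfies all four strict CQs at every feasible point;*

*(c) $\mathcal H(Y_{q^\sharp})$ has a description that is CAKKT-regular at the origin;*

*(d) $\mathcal H(Y_{q^\sharp})$ has a description that is not deceptive.*

*Proof.* Clearly (b) implies (c), and (c) implies (d) by the discussion after Definition 4.1. Shrinking $z$ deforms $Y_{q^\sharp}$ onto $Y_q\times\{0\}$, so Theorem 4.1 shows that (d) implies (a).

Assume (a). Then $Y_{q^\sharp}$ is contractible, and its boundary consists of two copies of $Y_q$ glued along $\partial Y_q$. By Lefschetz duality, $\partial Y_q$ is connected. By van Kampen's theorem, $\partial Y_{q^\sharp}$ is simply connected. Smale's theorem [13, §9, Proposition A] states that a compact contractible smooth manifold of dimension at least six, with simply connected boundary, is diffeomorphic to a ball. Theorem 4.2 now gives (b). $\square$

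## 5 A lower bound on the size of reformulations

A description is *semialgebraic of size at most $\ell$* if $\dim\mathbb E\le\ell$ and, in orthonormal coordinates, $\mathcal K$ and the graph of $G$ are each defined by a Boolean combination of sign conditions on at most $\ell$ polynomials of degree at most $\ell$. The coefficients may be arbitrary real numbers. The system (12) is semialgebraic.

We use three known results.

- **Tarski** [17]: truth of first-order sentences about the ordered field $\mathbb R$, with rational coefficients, is decidable.
- **Novikov** [19], in the form given in [16, Appendix]: no algorithm decides whether a finite simplicial complex of dimension at most five is contractible.
- **Hirsch** [12]: a compact polyhedron in $\mathbb R^m$ is a deformation retract of a compact neighborhood with smooth boundary.

**Theorem 5.1.** *Consider the horns $\mathcal H(Y_q)\subset\mathbb R^{13}$, where $q$ is an admissible polynomial in twelve variables with rational coefficients.*

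*(a) No algorithm decides, given $q$, whether $\mathcal H(Y_q)$ has a description that is CAKKT-regular at every feasible point. The same is true for each of the other three strict CQs.*

*(b) For every computable function $\beta:\mathbb N\to\mathbb N$, there is such a $q$ with both of the following properties:*

- *some semialgebraic description of $\mathcal H(Y_q)$ satisfies all four strict CQs at every feasible point;*
- *every semialgebraic description of $\mathcal H(Y_q)$ of size at most $\beta(\deg q)$ is deceptive.*

*Proof.* Let $X$ be a nonempty finite simplicial complex of dimension at most five. Realize it linearly in $\mathbb R^{11}$, with rational vertices. We claim that one can compute an admissible rational polynomial $g$ on $\mathbb R^{11}$ such that $Y_g$ is homotopy equivalent to $X$.

To see that $g$ exists, take a neighborhood $Z$ of $X$ as in Hirsch's theorem. Write $Z=\{\psi\le0\}$, where $\psi$ is smooth, has zero as a regular value, and equals one for $\|y\|\ge b$, with $b$ rational. Approximate $\psi$ in the $C^1$ norm on $B[0,3b]$ by a rational polynomial, and add $(\|y\|/2b)^{2j}$ with $j$ large. The result $g$ is positive for $\|y\|\ge b$, is admissible, and is as close to $\psi$ on $B[0,b]$ as we wish in the $C^1$ norm. Compact regular sublevel sets are stable under such perturbations, so $Y_g$ is diffeomorphic to $Z$.

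To compute $g$, enumerate all pairs $(g,\ell)$. For each pair, use Tarski's theorem to test two things: whether $g$ is admissible, and whether there is a homotopy equivalence between $X$ and $Y_g$ whose two maps and two homotopies have graphs defined by at most $\ell$ polynomials of degree at most $\ell$. Compact semialgebraic sets have semialgebraic triangulations [9, Theorem 9.2.1]. Homotopy equivalent finite complexes are equivalent through piecewise linear maps and homotopies. So some pair passes the test, and the claim follows.

Put $q:=g^\sharp$. By Corollary 4.3, $X$ is contractible if and only if $\mathcal H(Y_q)$ has a description satisfying a given strict CQ everywhere. Novikov's theorem gives (a).

Suppose now that (b) fails for some computable $\beta$. If $X$ is contractible, then $q$ has the first property in (b), by Corollary 4.3. It must therefore lack the second, so:

$(\dagger)$ $\mathcal H(Y_q)$ has a semialgebraic description of size at most $\beta(\deg q)$ that is not deceptive.

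Conversely, $(\dagger)$ implies that $X$ is contractible, again by Corollary 4.3.

However, $(\dagger)$ can be written effectively as a first-order sentence. There are finitely many possible dimensions of $\mathbb E$ and Boolean combinations of sign conditions, and we quantify over the coefficients. It is a first-order condition that these data define a nonempty closed convex cone $\mathcal K$ and a $C^1$ map $G$ with $G^{-1}(\mathcal K)=\mathcal H(Y_q)$. The projection onto $\mathcal K^\circ$, the function $\Psi$, and its gradient are definable from the data. Finally, a description is deceptive exactly when

$$
\forall\varepsilon>0\ \ \exists x,\rho:\quad\|x\|<\varepsilon,\quad\rho\varepsilon>1,\quad\|\rho\nabla\Psi(x)-e_0\|<\varepsilon,\quad\rho\Psi(x)<\varepsilon .
$$

Tarski's theorem would thus decide whether $X$ is contractible, contradicting Novikov's theorem. $\square$

## 6 Final remarks

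The gap between CAKKT-regularity and Abadie's CQ in [1] cannot be closed by a better choice of constraints in the same variables. Example 3.1 shows this even for a system with a Lipschitz error bound. For the horns of Theorem 4.1, a stronger sequential condition cannot close the gap either, as long as it holds at every feasible limit point of every admissible run of [1, Algorithm 1]. When a reformulation does help, Theorem 5.1 shows that it may have to be noncomputably large.

Two restrictions matter. First, we do not allow auxiliary variables, since a lifted feasible set can have a different topology. Second, the run in Remark 1 uses approximate stationary points of the subproblems, as the algorithm permits. We make no claim about variants that require local minimizers or second-order stationary points.

Corollary 4.3 characterizes the existence of a CAKKT-regular description within one family of sets. We do not have such a characterization for all closed semialgebraic sets, and we do not know the smallest dimension in which Theorem 5.1 holds.
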